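# Four Is the Critical Dimension for the Mean-Square Threshold of Symmetric Gossip with Attraction and Repulsion

Claude

*Autonomous unpublished manuscript*

## Abstract

In symmetric gossip with attraction and repulsion, a random pair of neighbors moves together, moves apart, or stays put. For constant update strengths, the sign of a single number $D_0$, which does not involve the topology, is known to decide whether the mean-square disagreement decays or grows. This paper asks when $D_0=0$ is also the almost sure threshold of a large network.

In dimension at most four it never is. On all networks whose balls of radius $r$ contain $O(r^4)$ nodes and whose link weights are bounded below, almost sure agreement persists over a range of positive $D_0$ that does not shrink with the number of nodes $n$.

In every dimension $d\ge5$ it can be. On $d$-dimensional tori with a sufficiently large fixed interaction range, the answer depends on the sign of an explicit moment expression of order $2+4/d$. If the sign is positive, a gap persists. If it is negative and the attraction strength is not $1/2$, the two thresholds differ by $O(n^{-2/d})$. Both signs occur for every $d\geq5$. The number four arises because, at $D_0=0$, the sum of the absolute cubes of the states is a submartingale on every graph.

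## 1 Introduction

### 1.1 Motivation

A gossip algorithm computes an average through random meetings of neighbors [2]. When some meetings are faulty or hostile, one wants to know how much misbehavior the network can absorb. Shi, Johansson and Johansson [1] studied this question in a model where a meeting is an attraction of strength $T$ with probability $\alpha$, is a repulsion of strength $S$ with probability $\gamma$, and otherwise has no effect. For symmetric updates they found the measure

$$D_0=\gamma S(1+S)-\alpha T(1-T). \tag{1}$$

On every connected graph, the mean-square disagreement decays if $D_0<0$ and grows if $D_0>0$. They concluded that no topology is more robust than another.

An operator observes a single trajectory, however, and a second moment can be carried by very rare trajectories. On a small network one therefore expects the almost sure (a.s.) threshold to differ from $D_0=0$. On a large network the disagreement is a sum of many local contributions, so it might follow its mean and make $D_0=0$ the true threshold. We show that whether this happens depends on the dimension of the network.

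### 1.2 Related Work

For constant strengths, [1] proves a.s. agreement when $D_0<0$, and states a sufficient condition for a.s. divergence that needs $D_0$ to be large. Later work attached attraction and repulsion to fixed links and obtained zero-one laws and divergence under strong repulsion [3, 4]; see the survey [5]. Lyapunov exponents have been computed for a Gaussian consensus model [6]. Related lattice dynamics with nonnegative weights are the potlatch and smoothing processes [7, 8]. These works do not decide whether the a.s. threshold of the model in [1] approaches $D_0=0$ as the network grows.

The closest results in method concern directed polymers. There the typical and mean growth rates differ at all temperatures in dimensions one and two [9, 10], and agree at high temperature from dimension three on. Junk [11] showed that, in the weak disorder phase of a bounded environment, the critical moment exponent is at least $1+2/d$. Junk and Lacoin [12, 13] proved exponential decay throughout strong disorder, using favorable regions that are rare under the original law but common under the size-biased law.

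Our exponent $2+4/d$ is the polymer exponent applied to squared states, and Step 2 in the proof of Proposition 2 adapts the Junk–Lacoin argument. Their spine construction and coarse graining use positive weights. Gossip with repulsion has weights of both signs and a conserved average, so both tools have to be replaced. The moment function $m$ used below is standard in mean-field theories of polymers with complex weights [14] and of kinetic equations [15].

### 1.3 Main Contribution

We consider symmetric updates with constant strengths. Fix $\alpha,\gamma,T$, and let $S_0$ be the repulsion strength at which $D_0=0$. Let $S_c$ be the infimum of the strengths at which a.s. agreement fails. Put

$$m(p)=\alpha\big(T^p+(1-T)^p-1\big)+\gamma\big(S_0^p+(1+S_0)^p-1\big).$$

- Over all networks with a given growth bound of degree at most four and a given lower bound on the link weights, $S_c-S_0$ is bounded away from zero (Theorem 1). No lattice structure is assumed.
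- On $d$-dimensional tori with large fixed range, $S_c-S_0=O(n^{-2/d})$ if $m(2+4/d)<0$ and $T\neq1/2$. This follows from a divergence theorem for general networks that satisfy a heat kernel bound and have small, doubly stochastic meeting probabilities (Theorems 2 and 3).
- On such tori, $S_c-S_0$ stays bounded away from zero if $m(2+4/d)>0$ (Theorem 3).

The following heuristic guides the proofs. At $D_0=0$ the squared states obey the heat equation in the mean. By time $t$, a local disturbance has thus explored about $t^{1+d/2}$ space-time points. Suppose that a local burst multiplying it by $z$ has probability $z^{-p}$. If $z^p\gg t^{1+d/2}$, a typical run contains no such burst. If $tz^{2-p}\gg1$, the runs with a burst carry almost all of the second moment. The two conditions are compatible exactly when $p<2+4/d$. A convexity property of cubes forces $p<3$, and $2+4/d\ge3$ exactly when $d\le4$.

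### 1.4 Outline

Section 2 defines the model and collects the tools. Section 3 shows that the two thresholds cannot merge in dimension at most four. Section 4 treats higher dimensions and evaluates the criterion on examples. Section 5 concludes.

## 2 Problem Definition

### 2.1 Node Pair Selection

The nodes are $1,\dots,n$, with $n\ge3$, and $A=[a_{ij}]$ is a stochastic matrix. Independently in each slot $k=0,1,\dots$, a uniformly chosen node $i$ calls node $j$ with probability $a_{ij}$. A call to oneself has no effect.

Put $W=[w_{ij}]=(A+A^{\top})/2$. The *edges* are the pairs $e=\{i,j\}$ with $i\ne j$ and $w_e:=w_{ij}>0$. The following assumption is always in force.

**A1.** *(Connectivity)* The graph formed by the edges is connected.

Let $\mathbf e_i$ be the unit vectors. Orient each edge $e=\{i,j\}$ arbitrarily, and write

$$b_e=\mathbf e_i-\mathbf e_j,\qquad \nabla_ex=x_i-x_j,\qquad \|\nabla x\|_p^p=\sum_ew_e|\nabla_ex|^p,\qquad \Delta=\sum_ew_eb_eb_e^{\top}.$$

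Let $\bar w$ be an upper bound for $\max_i\sum_{j\ne i}w_{ij}$. Then $\|\nabla x\|_p^p\le2^{p-1}\bar w\|x\|_p^p$.

### 2.2 State Evolution

When edge $e$ is selected, an independent weight $\theta$ is drawn. It equals $T$ with probability $\alpha$ (attraction), $-S$ with probability $\gamma$ (repulsion), and $0$ otherwise (neglect). Both endpoints use this weight:

$$x(k+1)=x(k)-\theta\,\nabla_ex(k)\,b_e. \tag{2}$$

This is the model of [1, Theorem 5]. The parameter $\nu=(\alpha,\gamma,T,S)$ satisfies $\alpha,\gamma>0$, $\alpha+\gamma\le1$, $0<T<1$ and $S>0$. We write $\mu=\mathbf E\theta$ and $\mu_2=\mathbf E\theta^2$, so that $D_0=\mu_2-\mu$.

A parameter is *critical* if $D_0=0$, and $\nu_0$ always denotes a critical parameter. Near $\nu_0$, the mean $\mu$ is positive and bounded away from zero. For a general parameter, define

$$m(p)=\mathbf E\big(|\theta|^p+|1-\theta|^p\big)-1. \tag{3}$$

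This function is convex, with $m(2)=2D_0$ and $m(3)=3D_0+2\gamma S^3$. At a critical parameter it is therefore positive for all $p\ge3$.

### 2.3 Problem

Let $\mathcal H(k)=\max_ix_i(k)-\min_ix_i(k)$.

**Definition 1.** *Global agreement* holds if $\mathcal H(k)\to0$ a.s. for every initial state. For fixed $\alpha,\gamma,T$, the *a.s. threshold* $S_c$ of a network is the infimum of the $S>0$ for which global agreement fails. The *mean-square threshold* $S_0$ is the positive root of $D_0=0$.

The next statement gives $S_c\ge S_0$. For $D_0<0$ it is due to [1].

**Proposition 1.** *Global agreement holds if $D_0\le0$.*

*Proof.* The average is conserved, so we may assume $x(0)\perp\mathbf 1$. An update changes $\|x\|_2^2$ by $2(\theta^2-\theta)(\nabla_ex)^2$. Hence $\|x(k)\|_2^2$ is a nonnegative supermartingale and converges. In each slot, with conditional probability bounded below, an attraction occurs on an edge that maximizes $|\nabla_ex|$. By A1, this reduces $\|x\|_2^2$ by at least a fixed fraction. It happens infinitely often a.s., so the limit is zero. ∎

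The problem is to decide when $S_c-S_0\to0$ along a growing sequence of networks.

### 2.4 Continuous Time

Let the slots occur at the points of a Poisson process of rate $n/2$. The edges then *ring* independently at rates $w_e$, and every ring carries its own weight $\theta$.

Let $\Phi(t,s)$ be the product of the update matrices in $(s,t]$. Put $\Phi_t=\Phi(t,0)$, $x_t=\Phi_tx_0$ and $P_t=e^{-\mu t\Delta}$. The generator of $x_t$ is denoted by $\mathcal A$. Each update matrix has norm at most $1+2S$, so all moments are finite on bounded time intervals.

For an integrand $h=h_e(s,\theta)$, let $\int h\,d\widetilde{\mathcal N}$ be its sum over the rings in $(0,t]$, minus the compensator. Put

$$[h]_r=\sum_ew_e\int_0^t\mathbf E_\theta|h_e(s,\theta)|^r\,ds,$$

where $\mathbf E_\theta$ averages over $\theta$ only. For real predictable $h$ and a constant $y$,

$$\mathbf E\Big|y+\int h\,d\widetilde{\mathcal N}\Big|^r\le|y|^r+2\,\mathbf E[h]_r,\qquad 1<r\le2, \tag{4}$$

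$$\mathbf E\Big|\int h\,d\widetilde{\mathcal N}\Big|^p\le C_p\,\mathbf E\big([h]_2^{p/2}+[h]_p\big),\qquad p\ge2. \tag{5}$$

Inequality (4) follows from Itô's formula and the bound $|y+h|^r\le|y|^r+r|y|^{r-1}\operatorname{sgn}(y)h+2|h|^r$. Inequality (5) is Kunita's inequality [16, Theorem 4.4.23].

Following $P_{t-s}\Phi_sx_0$ and $\Phi(t,s)P_sx_0$ from $s=0$ to $s=t$ gives, respectively,

$$x_t=P_tx_0-\int\theta\,(\nabla_ex_{s-})\,P_{t-s}b_e\,d\widetilde{\mathcal N}, \tag{6}$$

$$x_t=P_tx_0-\int\theta\,(\nabla_eP_sx_0)\,\Phi(t,s)b_e\,d\widetilde{\mathcal N}. \tag{7}$$

The integrand in (7) is predictable when time is reversed. The reversed rings are again Poisson, so (4) and (5) apply to both formulas.

**Lemma 1.** *Let $\rho$ be the vector with entries $x_i^2$, and let $D=\max(D_0,0)$.*

*(i) $\mathbf E\|\Phi_tx\|_2^4\le e^{Ct}\|x\|_2^4$, where $C$ depends only on $\nu$ and $\bar w$.*

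*(ii) Entrywise, $\mathcal A\rho\le-(\mu+2D)\Delta\rho+4D\bar w\rho$.*

*(iii) If $D_0=0$, then $\|x_t\|_2^2$ is a martingale. If moreover $x_0=b_f$ for an edge $f$, then $\mathbf E\,x_tx_t^{\top}$ is a convex combination of the matrices $(\mathbf e_i-\mathbf e_j)(\mathbf e_i-\mathbf e_j)^{\top}$.*

*Proof.* The jumps $2(\theta^2-\theta)(\nabla_ex)^2$ of $\|x\|_2^2$ give $\mathcal A\|x\|_2^4\le C\|x\|_2^4$, which proves (i). They also give the martingale property in (iii).

The matrix $\Sigma_e=I-b_eb_e^{\top}$ exchanges the endpoints of $e$. Expanding (2) yields

$$\mathcal A(xx^{\top})=\sum_ew_e\Big[\mu\big(\Sigma_exx^{\top}\Sigma_e-xx^{\top}\big)+D_0(\nabla_ex)^2b_eb_e^{\top}\Big].$$

Its diagonal reads $\mathcal A\rho_i=-\mu(\Delta\rho)_i+D_0\sum_jw_{ij}(x_i-x_j)^2$. The bound $(x_i-x_j)^2\le2\rho_i+2\rho_j$ gives (ii).

When $D_0=0$, the matrix $\mathbf E\,x_tx_t^{\top}$ solves the same linear equation as for the process that exchanges the endpoints of each edge $e$ at rate $\mu w_e$. That process only permutes the entries of $b_f$, which proves (iii). ∎

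## 3 An Impossibility Theorem up to Dimension Four

In this section, dimension is measured by volume growth.

**A2.** *(Growth of degree $d$)* Every ball of radius $r\ge1$ in the graph distance contains at most $Vr^d$ nodes, and $w_e\ge w_*>0$ for every edge.

Under A2 we may take $\bar w=V$. We fix $\nu_0$ and keep $\nu$ in a small neighborhood of it. The positive constants $c,C$ may change from line to line. They depend only on $\nu_0,d,V,w_*$, and on the numbers $p,\ell$ once these are fixed. In particular, they do not depend on $n$.

### 3.1 Basic Estimates

Let $\Pi_\delta$ be the spectral projection of $\Delta$ onto the eigenvalues in $(0,\delta]$. Our Lyapunov function will be

$$U_r(x)=\int_0^\infty\|\nabla e^{-s\Delta}x\|_r^r\,ds,\qquad 1<r\le2.$$

Its $r$th root is a seminorm that vanishes exactly on the multiples of $\mathbf 1$. Parts (i) and (ii) of the next lemma use standard heat kernel arguments; compare [18] and [17], respectively.

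**Lemma 2.** *Suppose A2 holds.*

*(i) $[\Pi_\delta]_{ii}\le C\sqrt\delta$ for all $i$ and $\delta>0$.*

*(ii) If $x_t=\Phi_tb_f$, then*

$$\mathbf E(x_t)_j^2\le Ce^{CDt}e^{-\operatorname{dist}(j,f)/\sqrt{1+t}},\qquad \mathbf E\|x_t\|_1^2\le C(1+t)^de^{CDt}. \tag{8}$$

*(iii) Let $0<\vartheta<1$ and $r=2-\vartheta/4$. For every random vector $y$ and event $\mathscr S$,*

$$\mathbf E[U_r(y);\mathscr S]\le C\big(\mathbf E\|y\|_1^2\big)^{7\vartheta/8}\,\big(\mathbf E[\|y\|_2^2;\mathscr S]\big)^{1-\vartheta}\,\mathbf P(\mathscr S)^{\vartheta/8}. \tag{9}$$

*Proof.* (i) Let $y\perp\mathbf 1$. Take a simple path from a node that maximizes $|y_i|$ to a node where $y$ vanishes or has the opposite sign. Summing the increments of $y_i|y_i|$ along the path and using Cauchy–Schwarz gives

$$\|y\|_\infty^2\le2w_*^{-1/2}\|y\|_2\|\nabla y\|_2 .$$

For $y=\Pi_\delta\mathbf e_i$ we have $y_i=\|y\|_2^2=[\Pi_\delta]_{ii}$ and $\|\nabla y\|_2\le\sqrt\delta\|y\|_2$. This proves (i).

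(ii) Lemma 1(ii) gives $\mathbf E\rho_t\le e^{4D\bar wt}e^{-(\mu+2D)t\Delta}\rho_0$. Put $\lambda=(1+t)^{-1/2}$ and $G=\operatorname{diag}(e^{\lambda\operatorname{dist}(j,f)})$. The symmetric part of $-G\Delta G^{-1}$ is at most $\bar w(\cosh\lambda-1)I$. Hence $\|Ge^{-s\Delta}G^{-1}\|_2\le e^{\bar w\lambda^2s}$. Since $G\rho_0=\rho_0$, the first bound follows. The second follows from the first, A2 and Minkowski's inequality.

(iii) Let $v_s=e^{-s\Delta}\mathbf e_i$. Integrating (i) gives $\|v_s-\mathbf 1/n\|_2^2\le Cs^{-1/2}$. Therefore

$$\int_u^{2u}\|\nabla v_s\|_2^2\,ds\le Cu^{-1/2},\qquad \int_u^{2u}\|\nabla v_s\|_1\,ds\le\bar wu.$$

By Hölder's inequality, $\int_u^{2u}\|\nabla v_s\|_{7/4}^{7/4}ds\le Cu^{1/4-3/8}$. Summing over dyadic $u\geq1$ and adding the bounded contribution of $[0,1]$ gives $U_{7/4}(\mathbf e_i)\le C$. Thus $U_{7/4}(y)\le C\|y\|_1^{7/4}$ by the triangle inequality. Since $U_2(y)\le\|y\|_2^2$,

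$$U_r(y)\le U_{7/4}(y)^\vartheta U_2(y)^{1-\vartheta}\le C\|y\|_1^{7\vartheta/4}\|y\|_2^{2(1-\vartheta)}.$$

Hölder's inequality with three factors gives (9). ∎

The next lemma provides lower bounds in spite of cancellations between signs.

**Lemma 3.** *Let $c_*=e^{-2\bar w}\min\{1,(\operatorname{Var}\theta)^{3/2}\}$. For $2\le p\le3$ and all $v,x\in\mathbb R^n$,*

$$\mathbf E|v^{\top}\Phi_1x|^p\ge c_*\sum_ew_e|\nabla_ex|^p\,|v^{\top}b_e|^p.$$

*Proof.* Call $e$ isolated if it rings exactly once in $(0,1]$ and no edge adjacent to it rings. This has probability at least $w_ee^{-2\bar w}$. Condition on all ring times, and on the weights of the rings of edges that are not isolated. Then

$$v^{\top}\Phi_1x=\text{const}-\sum_{e\text{ isolated}}\theta_e\,(\nabla_ex)(v^{\top}b_e),$$

with independent weights $\theta_e$. The conditional $p$th moment is at least the conditional variance raised to the power $p/2$. Now use $(\sum y_e^2)^{p/2}\ge\sum|y_e|^p$ and take expectations. ∎

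### 3.2 Intermittency vs. Divergence

We show that growth of a moment of order below $2+4/d$ at the critical point rules out divergence nearby.

**Definition 2.** A network is *$(p,\ell)$-intermittent* if, under $\nu_0$,

$$\frac1\ell\int_0^\ell\mathbf E\|\nabla\Phi_{1+t}x\|_p^p\,dt\ge2\|\nabla x\|_p^p\qquad\text{for all }x.$$

Apply Lemma 3 with $v=\Phi(1+t,1)^{\top}b_{e'}$, and sum over $e'$ with weights $w_{e'}$. For $2\le p\le3$, this shows that it suffices to check

$$I_p(f):=\frac1\ell\int_0^\ell\mathbf E\|\nabla\Phi_tb_f\|_p^p\,dt\ge\frac2{c_*}\qquad\text{for every edge }f. \tag{10}$$

**Proposition 2.** *Let $2<p\le3$, $p<2+4/d$ and $\ell>0$. There are $r\in(1,2)$ and a neighborhood $\mathcal O$ of $\nu_0$, depending only on $\nu_0,d,V,w_*,p,\ell$, with the following property. On every $(p,\ell)$-intermittent network satisfying A2, for every $\nu\in\mathcal O$ and every initial state, $\mathcal H(k)\to0$ exponentially fast, both a.s. and in $r$th mean.*

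*Proof.* In Steps 1–3 the parameter is $\nu_0$, and $x_t=\Phi_tb_f$ for an arbitrary edge $f$.

**Step 1.** We bound the probability of a burst from below. There are constants $c_1,C_1$ such that, for all $z\ge2$,

$$\mathbf P\Big(\sup_{s\le C_1\log z}\|\Phi_sb_f\|_2\ge z\Big)\ge\pi_z:=c_1z^{-p}. \tag{11}$$

Let $t_0=0$, and let the increments $t_k-t_{k-1}$ be uniform on $[1,1+\ell]$, independent of each other and of the rings. Put $Z_k=\|\nabla x_{t_k}\|_p^p$. By intermittency, $2^{-k}Z_k$ is a submartingale, and $Z_0\ge w_*$.

Let $\sigma$ be the first time at which $\|x_t\|_2\ge z$, and let $\bar k$ be the first $k$ with $t_k\ge\sigma$. For $k<\bar k$ we have $Z_k\le Cz^p$. Moreover, $\|x_\sigma\|_2\le(1+2S)z$ and $t_{\bar k}-\sigma\le1+\ell$. By Lemma 1(i), the conditional mean of $Z_{\bar k}$, given the sequence $(t_k)$ and the rings up to time $\sigma$, is at most $Cz^p$. Optional stopping at $\min(\bar k,K)$ gives

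$$w_*\le C2^{-K}z^p+Cz^p\,\mathbf P\big(\sigma\le(1+\ell)K\big).$$

Choose $K$ of order $\log z$ so that the first term is at most $w_*/2$. This proves (11).

**Step 2.** We find a very rare event that carries almost all of the second moment. There is $\epsilon>0$ such that, for every $t\ge C$, some event $\mathscr B$ satisfies

$$\mathbf P(\mathscr B)\le Ct^{-8d-8},\qquad \mathbf E\big[\|x_t\|_2^2;\mathscr B^c\big]\le Ct^{-\epsilon}. \tag{12}$$

The hypothesis $p<2+4/d$ is equivalent to $(1+d/2)/p<1/(p-2)$. We can therefore choose $a,\epsilon>0$ with

$$ap\ge1+d/2+(d+1)\epsilon,\qquad a(p-2)\le1-4\epsilon.$$

Put $z=t^a$ and $s_0=1+C_1\log z$. Let $\mathcal E_0$ be the set of edges that have an endpoint within distance $t^{1/2+\epsilon}$ of $f$. By A2, $|\mathcal E_0|\le Ct^{d/2+d\epsilon}$.

Divide time into windows $(ks_0,(k+1)s_0]$. Say that an edge $e$ *fires* in window $k$ if

$$\sup_{ks_0+1\le s\le(k+1)s_0}\|\Phi(s,ks_0+1)b_e\|_2\ge z$$

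and an independent coin attached to $(e,k)$ shows heads. By (11), the biases of the coins can be chosen so that every firing probability is exactly $\pi_z$. A window is *marked* if some edge of $\mathcal E_0$ fires in it.

Let $K=\lceil(8d+8)/\epsilon\rceil$. Inside $(0,t]$, take $K$ disjoint groups of $J=\lfloor t/(Ks_0)\rfloor$ consecutive windows. Let $\mathscr B$ be the event that every group contains a marked window. A given group does so with probability at most $t|\mathcal E_0|\pi_z\le Ct^{-\epsilon}$, and the groups are independent. This proves the first bound in (12).

For the second bound, fix a group. Let $\mathscr C_k$ be the event that none of its windows before window $k$ is marked, and put

$$u_k=\mathbf E\big[\|x_{ks_0}\|_2^2;\mathscr C_k\big]\le2.$$

Since $\|x_s\|_2^2$ is a martingale, for each window $k$ of the group,

$$u_k-u_{k+1}=\mathbf E\big[\|x_{(k+1)s_0}\|_2^2;\ \mathscr C_k,\ \text{window }k\text{ is marked}\big].$$

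Let $\Psi=\Phi((k+1)s_0,ks_0+1)$. Neither $\Psi$ nor the marking depends on the first time unit of the window. Average over that unit, applying Lemma 3 with exponent $2$ to each row of $\Psi$. The conditional mean of $\|x_{(k+1)s_0}\|_2^2$ is then at least

$$c_*\sum_ew_e(\nabla_ex_{ks_0})^2\|\Psi b_e\|_2^2 .$$

If an edge $e\in\mathcal E_0$ fires, the window is marked. Optional stopping gives $\mathbf E[\|\Psi b_e\|_2^2;\,e\text{ fires}]\ge z^2\pi_z$. Hence

$$u_k-u_{k+1}\ge c_*z^2\pi_z\,\mathbf E\Big[\sum_{e\in\mathcal E_0}w_e(\nabla_ex_{ks_0})^2;\mathscr C_k\Big]. \tag{13}$$

The left sides of (13) sum to at most $2$ over the group. Also $Jz^2\pi_z\ge ct^{4\epsilon}/\log t\ge ct^{3\epsilon}$. So for some window $k$ of the group, the expectation in (13) is at most $Ct^{-3\epsilon}$. By (8) and A2, the contribution of the edges outside $\mathcal E_0$ decays faster than any power of $t$. For this $k$, therefore,

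$$\mathbf E\big[\|\nabla x_{ks_0}\|_2^2;\mathscr C_k\big]\le Ct^{-3\epsilon}.$$

For $x\perp\mathbf 1$ we have $\|x\|_2^2\le\|\Pi_\delta x\|_2^2+\delta^{-1}\|\nabla x\|_2^2$. Lemmas 1(iii) and 2(i) give $\mathbf E\|\Pi_\delta x_s\|_2^2\le C\sqrt\delta$ for every $s$. Taking $\delta=t^{-2\epsilon}$ yields $u_k\le Ct^{-\epsilon}$.

If the group has no marked window, then $\mathscr C_k$ occurs, and $\mathbf E[\|x_t\|_2^2;\mathscr C_k]=u_k$. Summing over the $K$ groups completes the proof of (12).

**Step 3.** We deduce that a moment of order below two decays. Put $\vartheta=\epsilon/(d+1+\epsilon)$ and $r=2-\vartheta/4$. Apply (9) on $\mathscr B$ and on $\mathscr B^c$, and use (8) and (12). For $t\ge C$,

$$\mathbf EU_r(x_t)\le Ct^{d\vartheta}\big(t^{-(d+1)\vartheta}+t^{-\epsilon(1-\vartheta)}\big)=2Ct^{-\vartheta}.$$

For bounded $t$, (8) and (9) give a constant bound. Thus

$$\mathbf EU_r(\Phi_tb_f)\le C(1+t)^{-\vartheta}\qquad\text{for all }t\text{ and }f. \tag{14}$$

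**Step 4.** We pass to nearby parameters. Let $\tau$ be an independent exponential time of rate $\kappa$. We claim that $\kappa$ and $\mathcal O$ can be chosen, uniformly in the network, so that

$$2\,\mathbf E|\theta|^r\,\max_f\mathbf EU_r(\Phi_\tau b_f)<\mu\qquad\text{for all }\nu\in\mathcal O. \tag{15}$$

By (14), we can fix $\kappa$ so small that, at $\nu_0$, the left side is at most $\mu/4$.

Start the processes $x_t$ for $\nu$ and $x_t^0$ for $\nu_0$ from $b_f$, with the same ring times. Couple their weights so that $\zeta=\mathbf E(\theta-\theta^0)^2\to0$ as $\nu\to\nu_0$. At a ring of $e$, the difference $\xi=x-x^0$ changes by

$$-\big(\theta\nabla_e\xi+(\theta-\theta^0)\nabla_ex^0\big)b_e.$$

Hence $\frac d{dt}\mathbf E\|\xi_t\|_2^2\le C\mathbf E\|\xi_t\|_2^2+C\zeta$, and so $\mathbf E\|\xi_t\|_2^2\le C\zeta e^{Ct}$. Together with (8) for both processes and with (9), this gives

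$$\mathbf EU_r(\xi_t)\le C(1+t)^de^{CDt}\min\{1,\zeta e^{Ct}\}^{1-\vartheta}.$$

As $\nu\to\nu_0$, we eventually have $CD\le\kappa/2$. Dominated convergence then shows that $\mathbf EU_r(\xi_\tau)\to0$, uniformly in the network and in $f$. Since $U_r(x)\le2U_r(x^0)+2U_r(\xi)$, claim (15) follows.

**Step 5.** We show that (15) makes $U_r$ contract from every initial state $x$. Apply (4) to $\nabla_{e'}e^{-u\Delta}\Phi_tx$, represented by (7). Sum over $e'$ with weights $w_{e'}$, and integrate over $u$. This gives

$$\mathbf EU_r(\Phi_tx)\le U_r(P_tx)+2\,\mathbf E|\theta|^r\int_0^t\sum_ew_e|\nabla_eP_sx|^r\,\mathbf EU_r(\Phi_{t-s}b_e)\,ds.$$

By the definition of $U_r$, we have $U_r(P_tx)=U_r(x)-\mu\int_0^t\|\nabla P_sx\|_r^r\,ds$. Integrating against $\kappa e^{-\kappa t}dt$, we obtain

$$\mathbf EU_r(\Phi_\tau x)\le U_r(x)-\Big(\mu-2\,\mathbf E|\theta|^r\max_f\mathbf EU_r(\Phi_\tau b_f)\Big)\int_0^\infty e^{-\kappa s}\|\nabla P_sx\|_r^r\,ds.$$

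The last integral is continuous, homogeneous of degree $r$, and positive on the unit sphere of $\mathbf 1^\perp$. By (15) and compactness, $\mathbf EU_r(\Phi_\tau x)\le\varrho\,U_r(x)$ for all $x$. Here $\varrho<1$ may depend on the network.

Let $\tau_1<\tau_2<\cdots$ be the points of an independent Poisson process of rate $\kappa$. Iteration gives $\mathbf EU_r(x_{\tau_j})\le\varrho^jU_r(x_0)$. Choose $0<\lambda<n/2$ with $(1+\lambda/\kappa)\varrho<1$. The number of slots up to time $t$ is Poisson with mean $nt/2$, and the $\tau_j$ have gamma densities. Therefore

$$\sum_{k\ge0}\frac{(n/2)^k\,\mathbf EU_r(x(k))}{(n/2-\lambda)^{k+1}}=\int_0^\infty e^{\lambda t}\,\mathbf EU_r(x_t)\,dt=\frac1\kappa\sum_{j\ge1}\Big(1+\frac\lambda\kappa\Big)^{j-1}\mathbf EU_r(x_{\tau_j})<\infty.$$

Thus $\mathbf EU_r(x(k))$ decays exponentially. So does $\mathbf E\mathcal H(k)^r$, by equivalence of norms on $\mathbf 1^\perp$. Markov's inequality and the Borel–Cantelli lemma give the a.s. statement. ∎

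### 3.3 The Third Moment

It remains to establish intermittency. The next result does so at every critical parameter.

**Proposition 3.** *There are $p\in(2,3)$ and $\ell>0$, depending only on $\nu_0,V,w_*$, such that every network satisfying A2 is $(p,\ell)$-intermittent.*

*Proof.* Let $x_t=\Phi_tb_f$ under $\nu_0$, and put

$$F(t)=\mathbf E\|x_t\|_3^3,\qquad G(t)=\mathbf E\|\nabla x_t\|_3^3.$$

**Step 1.** We show that $\|x_t\|_3^3$ is a submartingale. Write the states at the ends of an edge $e$ as $u_e\pm h_e$, and drop the index for the moment. Their contribution to $\|x\|_3^3$ is $\psi(h^2)$, where

$$\psi(s)=|u+\sqrt s|^3+|u-\sqrt s|^3=\begin{cases}2|u|^3+6|u|s,&s\le u^2,\\ 2s^{3/2}+6u^2s^{1/2},&s\ge u^2.\end{cases}$$

This function is continuously differentiable. It is convex, because $\psi''(s)=\frac32s^{-1/2}(1-u^2/s)$ for $s>u^2$.

A ring keeps $u$ and multiplies $h^2$ by $(1-2\theta)^2$, whose mean is $1+4D_0=1$. After subtracting the tangent to $\psi$ at $h^2$, the expected change is therefore an average of nonnegative terms. If $|h|\ge|u|$, then $\psi''(s)\ge\frac32s^{-1/2}(1-h^2/s)$ for $s>h^2$. In that case the term for $\theta=-S$ is at least $c|h|^3$. Hence

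$$\mathcal A\|x\|_3^3\ge c\sum_ew_e|\nabla_ex|^3\,\mathbb 1\{|h_e|\ge|u_e|\}. \tag{16}$$

In particular, $F(t)\ge F(0)=2$.

**Step 2.** We remove the indicator from (16). Fix an integer $j\ge1$. With probability at least $e^{-2\bar w}(\gamma w_*)^j/j!$, a given edge rings exactly $j$ times in $(t,t+1]$, each time with a repulsion, while no adjacent edge rings. This multiplies $h_e$ by $(1+2S)^j$ and keeps $u_e$.

The edges with $(1+2S)^j|h_e|<|u_e|$ at time $t$ contribute at most $C(1+2S)^{-3j}F(t)$ to $G(t)$. Applying (16) at time $t+1$ therefore gives

$$F'(t+1)\ge c_j\big(G(t)-C(1+2S)^{-3j}F(t)\big), \tag{17}$$

where $c_j>0$ and $C$ does not depend on $j$.

**Step 3.** We bound $F$ in terms of $G$. For each node $i$ we have $|(P_sb_e)_i|\le1$ and

$$\int_0^\infty\sum_ew_e(P_sb_e)_i^2\,ds=\int_0^\infty\|\nabla P_s\mathbf e_i\|_2^2\,ds\le\frac1{2\mu}.$$

Apply (5) to coordinate $i$ of (6), and use Jensen's inequality for the term $[h]_2^{3/2}$. This gives

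$$\mathbf E|(x_t)_i|^3\le C(P_tb_f)_i^2+C\int_0^t\sum_ew_e(P_{t-s}b_e)_i^2\,\mathbf E|\nabla_ex_s|^3\,ds.$$

The effective resistance $b_e^{\top}\Delta^+b_e$ is at most $1/w_e$, where $\Delta^+$ is the pseudoinverse. Hence $\int_0^\infty\|P_sb_e\|_2^2\,ds\le1/(2\mu w_*)$. Summing over $i$ and integrating in time, we get

$$\int_0^tF\le C+C\int_0^tG. \tag{18}$$

**Step 4.** Choose $j$ so large that, by (18), the integral over $[0,t]$ of the bracket in (17) is at least $c\int_0^tF-C$. Then

$$F(t+1)\ge c\int_0^tF-C\ge2ct-C.$$

Using (18) again, $I_3(f)\ge c\ell-C$ for $\ell\ge1$. Fix $\ell$ so large that this lower bound is at least $4/c_*$.

Lemma 1(i) gives $I_4(f)\le C_\ell$. For $2<p<3$, Hölder's inequality gives

$$I_p(f)\ge I_3(f)^{4-p}I_4(f)^{p-3}\ge(4/c_*)\,C_\ell^{\,p-3}.$$

Thus (10) holds when $p$ is close enough to $3$. ∎

Growth of degree at most four implies A2 with $d=4$, and then $p<3=2+4/d$. Propositions 2 and 3 together give the main result of this section.

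**Theorem 1.** *Fix a critical parameter $\nu_0$ and constants $V,w_*>0$. There are $r\in(1,2)$ and a neighborhood $\mathcal O$ of $\nu_0$ such that the following holds on every network, of any size, that satisfies A2 with $d\le4$. For every $\nu\in\mathcal O$ and every initial state, $\mathcal H(k)\to0$ exponentially fast, both a.s. and in $r$th mean.*

*In particular, there is $\varepsilon=\varepsilon(\alpha,\gamma,T,V,w_*)>0$ such that all these networks satisfy*

$$S_c\ge S_0+\varepsilon.$$

**Remark 1.** The theorem covers paths, rings, grids of dimension up to four, and all their connected subgraphs, with nodes calling their neighbors uniformly. The convergence rate depends on the network, but the margin $\varepsilon$ does not.

**Remark 2.** For $\nu\in\mathcal O$ with $D_0>0$ and a nonconstant initial state, $\mathbf E\mathcal H(k)^2$ grows exponentially while $\mathbf E\mathcal H(k)\to0$. The divergence in expectation in [1, Proposition 4 and Theorem 5(ii)] is stated for $\mathbf E\mathcal H(k)$. It should be read as a statement about the second moment, which is what the proof there controls.

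## 4 Agreement vs. Disagreement above Dimension Four

We now use a lower bound on the dimension, expressed through return probabilities. We also assume that each node spreads its calls over many neighbors.

**A3.** *(Diffusion of dimension $d$)* $[e^{-t\Delta}]_{ii}\le1/n+Bt^{-d/2}$ for all $i$ and $t>0$.

**A4.** *(Spread)* $A$ is doubly stochastic, and $a_{ij}\le\eta$ for all $i,j$.

Under A4, $W$ is symmetric and stochastic, $\Delta=I-W$, and we take $\bar w=1$. The number $\eta$ will be small but independent of $n$, so the degrees may stay bounded.

### 4.1 Divergence at the Mean-Square Threshold

Throughout this subsection, $m(2+4/d)<0$ and $T\ne1/2$ at $\nu_0$. The first condition forces $d>4$. Fix $p\in(2+4/d,3)$ with $m(p)<0$, put $q=p/2$, and fix $a$ with

$$1<a<d(q-1)/2.$$

We keep $\nu$ in a small neighborhood of $\nu_0$ on which $m(p)$, $\mu$ and $T-1/2$ stay away from zero. Constants now depend only on $\nu_0,d,B$.

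**Lemma 4.** *There is $\eta>0$ such that, under A3 and A4 and for $D_0\ge0$,*

$$\chi(t):=\max_f\mathbf E\|\Phi_tb_f\|_p^p\le Ce^{4qD_0t}(1+t)^{-a},\qquad 0\le t\le n^{2/d}.$$

*Proof.* For every $\epsilon>0$ there is $C_\epsilon$ such that

$$|(1-\theta)u+\theta v|^p\le(|1-\theta|^p+\epsilon)|u|^p+(|\theta|^p+\epsilon)|v|^p+C_\epsilon|u|^{p-2}v^2.$$

Indeed, the first two terms suffice when $|u/v|$ is very large or very small, and the last term suffices otherwise. It follows that

$$\mathcal A\|x\|_p^p=\sum_{i,j}w_{ij}\,\mathbf E_\theta\big(|(1-\theta)x_i+\theta x_j|^p-|x_i|^p\big)\le(m(p)+2\epsilon)\|x\|_p^p+C_\epsilon\sum_i|x_i|^{p-2}(W\rho)_i.$$

Take $\epsilon$ small and apply Young's inequality to the last sum. This gives

$$\mathcal A\|x\|_p^p\le-c\|x\|_p^p+C\|W\rho\|_q^q. \tag{19}$$

Let $\widehat P_t=e^{-(\mu+2D_0)t\Delta}$ and $g(t)=\max_i\|W\widehat P_t\mathbf e_i\|_q^q$. The largest entry of the positive semidefinite matrix $\widehat P_t$ lies on its diagonal. For $t\le n^{2/d}$, A3 and A4 therefore bound the entries of the probability vector $W\widehat P_t\mathbf e_i$ by $\min\{\eta,Ct^{-d/2}\}$. Hence

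$$g(t)\le\min\{\eta,Ct^{-d/2}\}^{q-1}\le\varepsilon_\eta(1+t)^{-a},$$

where $\varepsilon_\eta\to0$ as $\eta\to0$.

Let $x_t=\Phi_tb_f$ and $y(t)=e^{-4qD_0t}\mathbf E\|x_t\|_p^p$. By Lemma 1(ii), every coordinate of the process $s\mapsto e^{-4D_0s}W\widehat P_{t-s}\rho_s$ is nonnegative and has nonpositive drift. It is therefore bounded by its initial value plus its martingale part. A ring of $\{i,j\}$ changes $\rho$ only at $i$ and $j$, by at most $C(x_i^2+x_j^2)$. Applying (4) with exponent $q$ to each coordinate gives

$$e^{-4qD_0t}\,\mathbf E\|W\rho_t\|_q^q\le Cg(t)+C\int_0^tg(t-s)y(s)\,ds.$$

With (19), we obtain

$$y'(t)\le-cy(t)+C\varepsilon_\eta(1+t)^{-a}+C\varepsilon_\eta\int_0^t(1+t-s)^{-a}y(s)\,ds.$$

Since $a>1$, the convolution of $(1+t)^{-a}$ with itself, or with $e^{-ct}$, is at most $C(1+t)^{-a}$. The finite number $Y=\sup_{t\le n^{2/d}}(1+t)^ay(t)$ thus satisfies $Y\le C+C\varepsilon_\eta(1+Y)$. For small $\eta$, this gives $Y\le C$. ∎

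Next we construct a quadratic form that grows in the mean from every nonconstant state, including very smooth ones. By A3, all effective resistances are bounded:

$$b_e^{\top}\Delta^+b_e=\int_0^\infty b_e^{\top}e^{-t\Delta}b_e\,dt\le\Gamma:=4\int_0^\infty\min\{1,Bt^{-d/2}\}\,dt.$$

For $D_0>0$, define

$$\delta=\frac{2D_0}{\mu_2\Gamma},\qquad \kappa=2\mu\delta,\qquad H=\Delta(\Delta+\delta I)^{-1},\qquad Q(x)=x^{\top}Hx.$$

We shrink the neighborhood of $\nu_0$ so that $\delta\le1$.

**Lemma 5.** *Suppose $D_0>0$, and A3 and A4 hold.*

*(i) One update multiplies $Q$ by at least a constant $c>0$.*

*(ii) If $Q(x_0)=1$, there is a martingale $M$ with $M_0=0$ such that, for all $t$,*

$$e^{-\kappa t}Q(x_t)\ge1+M_t,\qquad \mathbf E|M_t|^q\le C\Big(1+\int_0^t\chi(s)\,ds\Big).$$

*Proof.* We have $2-\delta\Gamma\le Q(b_e)\le2$. Cauchy–Schwarz gives

$$(\nabla_ex)^2\le(b_e^{\top}H^+b_e)\,Q(x)\le(2+\Gamma)\,Q(x). \tag{20}$$

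If an update sends $x$ to $x'$, then $x=x'+\frac{\theta}{1-2\theta}(\nabla_ex')b_e$. So $Q(x)\le CQ(x')$ by (20), which proves (i).

For (ii), the identity $\Delta H=\Delta-\delta H$ gives

$$\mathcal AQ(x)=-2\mu\,x^{\top}\Delta Hx+\mu_2\sum_ew_e(\nabla_ex)^2Q(b_e)\ge\kappa Q(x)+(2D_0-\mu_2\delta\Gamma)\|\nabla x\|_2^2=\kappa Q(x).$$

Let $M$ be the martingale part of $e^{-\kappa t}Q(x_t)$. The first inequality of (ii) follows.

A jump of $Q$ equals $-2\theta\,(\nabla_ex)(\nabla_eHx)+\theta^2(\nabla_ex)^2Q(b_e)$. By (4),

$$\mathbf E|M_t|^q\le C\int_0^te^{-q\kappa u}\,\mathbf E\big(\|\nabla x_u\|_p^p+\|\nabla Hx_u\|_p^p\big)\,du. \tag{21}$$

Write $x_u=P_ux_0+\xi_u$. The spectral theorem gives

$$\int_0^\infty e^{-\kappa s}\|\nabla P_sx_0\|_2^2\,ds=\frac{Q(x_0)}{2\mu}=\frac1{2\mu}. \tag{22}$$

Let $y$ be $P_ux_0$ or $HP_ux_0$. Then $Q(y)\le1$, so (20) gives $\|\nabla y\|_p^p\le C\|\nabla y\|_2^2\le C\|\nabla P_ux_0\|_2^2$. By (22), these terms contribute at most $C$ to (21).

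The matrix $I-H=\delta(\Delta+\delta I)^{-1}$ is doubly stochastic. Hence $\|\nabla\xi_u\|_p+\|\nabla H\xi_u\|_p\le C\|\xi_u\|_p$.

Now apply (5) to each coordinate of $\xi_u$, represented by (7). For the term $[h]_2^{q}$, use Jensen's inequality with the measure $e^{-\kappa s}w_e(\nabla_eP_sx_0)^2ds$, whose mass is bounded by (22). For the term $[h]_p$, use $|\nabla_eP_sx_0|^p\le C(\nabla_eP_sx_0)^2$, which follows from (20). The result is

$$\mathbf E\|\xi_u\|_p^p\le C\int_0^ue^{(q-1)\kappa s}\|\nabla P_sx_0\|_2^2\,\chi(u-s)\,ds.$$

Multiply by $e^{-q\kappa u}\le e^{-q\kappa s}$, integrate over $u\le t$, and use (22). The contribution of $\xi$ to (21) is at most $C\int_0^t\chi$. ∎

**Theorem 2.** *Let $\nu_0$ be critical, with $m(2+4/d)<0$ and $T\ne1/2$, and let $B>0$. There are $\eta,K>0$ and a neighborhood $\mathcal O$ of $\nu_0$, depending only on $\nu_0,d,B$, with the following property. If a network satisfies A3 and A4, and $\nu\in\mathcal O$ satisfies*

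$$D_0\ge Kn^{-2/d},$$

*then $\mathcal H(k)\to\infty$ exponentially fast a.s., from every initial state with $\mathcal H(0)>0$.*

*Proof.* Take $\eta$ from Lemma 4. Let $K\ge1$ be chosen below, and put $t_*=K/D_0$, so that $t_*\le n^{2/d}$. Splitting the integral at $1/D_0$, Lemma 4 gives

$$\int_0^{t_*}\chi\le C\big(1+e^{4qK}D_0^{a-1}\big).$$

Once $K$ is chosen, we take $\mathcal O$ so small that $e^{4qK}D_0^{a-1}\le1$. Lemma 5 then gives $\mathbf E|M_{t_*}|^q\le C$, with $C$ independent of $K$.

Normalize the initial state so that $Q(x_0)=1$. Run a *trial* until the time

$$\sigma=\min\big\{t_*,\ \inf\{t:e^{-\kappa t}Q(x_t)\le1/2\}\big\}.$$

The trial fails if $e^{-\kappa\sigma}Q(x_\sigma)\le1/2$, and succeeds otherwise. On failure, $M_\sigma\le-1/2$. If $\pi$ is the probability of success, optional stopping and Hölder's inequality give

$$0=\mathbf EM_\sigma\le-\tfrac12(1-\pi)+C\pi^{1-1/q}.$$

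Hence $\pi\ge\pi_0>0$, where $\pi_0$ depends neither on $K$ nor on the initial state.

By Lemma 5(i), $Q(x_t)\ge c_0$ throughout every trial, for a constant $c_0\in(0,1/2)$. A successful trial increases $\log Q$ by at least $\kappa t_*-\log2$, and $\kappa t_*=4\mu K/(\mu_2\Gamma)\ge cK$. Choose $K$ so that

$$\pi_0(cK-\log2)+(1-\pi_0)\log c_0\ge1.$$

Repeat the trials, rescaling the state at the start of each one. By the strong Markov property, the increments of $\log Q$ stochastically dominate an i.i.d. two-valued sequence with mean at least $1$. Each trial lasts at most $t_*$. Infinitely many trials succeed, so the trials cover the whole time axis. The strong law of large numbers now gives

$$\liminf_{t\to\infty}\frac1t\log Q(x_t)\ge\frac1{t_*}=\frac{D_0}K\qquad\text{a.s.}$$

Finally, $Q(x(k))\le n\mathcal H(k)^2$, and slot $k$ occurs at time $(2/n+o(1))k$ a.s. ∎

**Remark 3.** At $T=1/2$ an attraction is a singular matrix, and on some graphs exact consensus is reached in finite time whatever the repulsion strength [4]. The same value is excluded in [1, Theorem 5(iv)].

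### 4.2 The Criterion on Tori

We now show that the order $2+4/d$ in Theorem 2 cannot be lowered.

**Proposition 4.** *Let $2<p\le3$, and suppose $m(p)>0$ at $\nu_0$. There are $\ell,\eta>0$, depending only on $\nu_0$ and $p$, such that every network satisfying A4 is $(p,\ell)$-intermittent.*

*Proof.* Consider a branching process that starts with two particles of values $1$ and $-1$. Each particle splits at rate one, and a particle of value $u$ is replaced by particles of values $(1-\theta)u$ and $\theta u$. Let $k_t$ be the number of particles at time $t$, and let $Y_t$ be the sum of the $p$th powers of their absolute values. Then $\mathbf EY_t=2e^{m(p)t}$.

In the gossip process started from $b_f$, call the endpoints of $f$ touched, and let a node become touched when it meets a touched node. Untouched nodes have state zero. A meeting of a touched node with an untouched one therefore acts as a split.

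When $k$ nodes are touched, each of them meets an untouched node at a rate between $1-k\eta$ and $1$. Meetings between touched nodes have total rate at most $k^2\eta$. So the two processes can be coupled in such a way that, given the branching process, they agree up to time $t$ except with probability at most $(1+t)k_t^2\eta$.

When they agree, the edges leading to untouched nodes give $\|\nabla x_t\|_p^p\ge(1-k_t\eta)Y_t$. Hence

$$\mathbf E\|\nabla\Phi_tb_f\|_p^p\ge\mathbf E\big[(1-(2+t)k_t^2\eta)^+\,Y_t\big].$$

The right side increases to $2e^{m(p)t}$ as $\eta\downarrow0$. Since $\bar w=1$, the constant $c_*$ does not depend on $\eta$. Taking $\ell$ large and then $\eta$ small gives (10). ∎

The *torus of dimension $d$, range $R\ge1$ and side $N>2R$* has node set $(\mathbb Z/N\mathbb Z)^d$. Its matrix has $a_{ij}=(2R+1)^{-d}$ when $i$ and $j$ are within $\ell^\infty$-distance $R$, and $a_{ij}=0$ otherwise.

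**Theorem 3.** *Fix $\alpha,\gamma,T$, and evaluate $m$ at $S=S_0$. Let $S_c(N)$ be the a.s. threshold of the torus of dimension $d$, range $R$ and side $N$.*

*(i) If $d\le4$, then $\inf_NS_c(N)>S_0$ for every $R$.*

*(ii) If $d\ge5$ and $m(2+4/d)>0$, then $\inf_NS_c(N)>S_0$ for every sufficiently large $R$.*

*(iii) If $d\ge5$, $m(2+4/d)<0$ and $T\ne1/2$, then for every sufficiently large $R$ and all large $N$,*

$$S_0\le S_c(N)\le S_0+CN^{-2}.$$

*Proof.* The torus satisfies A2 with $V=(3R)^d$ and $w_*=(2R+1)^{-d}$. It satisfies A4 with $\eta=(2R+1)^{-d}$. Part (i) follows from Theorem 1. For (ii), choose $p\in(2,2+4/d)$ with $m(p)>0$, and apply Propositions 1, 2 and 4.

For (iii), we check A3 with a constant $B$ that does not depend on $R$ or $N$. The eigenvalues of $\Delta$ are

$$1-\prod_{j=1}^d\varphi(\omega_j),\qquad \varphi(u)=\frac1{2R+1}\sum_{|l|\le R}e^{\mathrm ilu},\qquad \omega\in\tfrac{2\pi}N\mathbb Z^d\cap(-\pi,\pi]^d.$$

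Grouping $2R$ of the terms into consecutive pairs gives $|\varphi(u)|\le1-\frac23(1-\cos(u/2))$. Each eigenvalue is therefore at least $c\|\omega\|_2^2$, with $c$ depending only on $d$. Consequently,

$$[e^{-t\Delta}]_{ii}-\frac1n\le N^{-d}\sum_{l\in\mathbb Z^d\setminus\{0\}}e^{-ct\|l\|_2^2/N^2}\le Bt^{-d/2}.$$

Theorem 2 thus applies for all large $R$. For large $N$, it gives divergence at the value of $S$ for which $D_0=KN^{-2}$. Since $D_0=\gamma(S-S_0)(1+S+S_0)$, this value is at most $S_0+K\gamma^{-1}N^{-2}$. The lower bound is Proposition 1. ∎

### 4.3 Numerical Example

The simulation in [1] uses $\alpha=\gamma=1/3$ and $T=1/4$, so that $S_0=(\sqrt7-2)/4$. Direct evaluation gives $m(14/5)\approx-0.0020$. Since $m$ is convex and $m(2)=0$, we have $m(2+4/d)<0$ for all $d\ge5$. With these parameters and a large fixed range, $D_0=0$ is the limiting a.s. threshold of the $d$-dimensional torus if and only if $d\ge5$.

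Rarer and stronger repulsion can move the transition to a higher dimension. For $\alpha=4/5$, $\gamma=1/5$ and $T=1/4$, we have $S_0=1/2$, $m(5/2)\approx0.0012$ and $m(22/9)\approx-0.0014$. At large range, the two thresholds then merge if and only if $d\ge9$.

For fixed $\alpha,T$ and $p>2$, we have $\gamma S_0^p\to\infty$ as $\gamma\to0$. So case (ii) of Theorem 3 also occurs in every dimension $d\ge5$.

## 5 Conclusions

The mean-square threshold of symmetric gossip with attraction and repulsion is the same on every graph. The almost sure threshold depends on the topology, even in the limit of large networks. Under growth of degree at most four and a lower bound on the link weights, agreement survives a fixed amount of repulsion beyond $D_0=0$. On tori of dimension $d\ge5$ with large range, this margin persists when $m(2+4/d)>0$. It vanishes in the limit when $m(2+4/d)<0$ and $T\ne1/2$.

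The proofs give no useful numerical value for the margin. They also leave open the boundary case $m(2+4/d)=0$, tori of short range in dimension five and higher, and asymmetric updates.
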